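# On Stable Long Memory in Tensor-Power Recurrent Models of Real Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor-power (TP) recurrent model of real degree $p$ is a recurrent network with activation $\operatorname{sgn}(x)|x|^p$. It was introduced in the hope that a fractional degree would reconcile long memory with stability, but no network was shown to have both. We study this question when every unit receives independent Gaussian noise, and we call a network stable if it has a stationary law with finite variance. For every $p>1$ that is not an odd integer and every $H\in(1/2,1)$, we construct a stable network whose output has Hurst exponent $H$. The network has rank one and no skip connection, and its width depends only on $p$. Since stable networks with $p\le1$ forget exponentially fast, the threshold for long memory is $p=1$, apart from the odd degrees $p\ge3$, which we do not decide. The weights satisfy exact algebraic relations. In rank one, at least one such relation is unavoidable.

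## 1 Introduction

A time series has long memory if its autocovariance is not summable. Recurrent neural networks (RNNs) are often fitted to such series, yet they have difficulty generating them. When every unit is noisy, a bounded or contracting transition erases the past at an exponential rate (Zhao et al., 2020). Qiu et al. (2021) therefore examined the tensor-power (TP) recurrent model, whose transition grows like a power of the state. They found that integer degrees above one are unstable in the Lipschitz sense. They conjectured that the discreteness of the degree is to blame, extended the degree to a real parameter, and obtained good forecasts by learning it.

However, the conjecture was supported only by experiments, and there is a reason to doubt it. To hold a large value for a long time, a network needs a feedback loop that neither expands nor contracts. A layer of degree $p$ turns a signal of size $n$ into one of size $n^p$. Differences of such layers give sizes $n^{p-1},n^{p-2},\dots$, and for transcendental $p$ no product of these exponents equals one. Small signals are no help, because the noise overwrites them. Two questions follow. *Can a noisy TP model of real degree be stable and have long memory? If so, which degrees allow it, and how strong can the memory be?*

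This paper answers both questions for every degree except $p=3,5,7,\dots$, under Gaussian noise on all units. For each remaining $p>1$, however close to one, a stable network of fixed width attains any Hurst exponent in $(1/2,1)$ (see *Thm. 1*). For $p\le1$, no stable network has long memory (see *Prop. 1*).

The main idea is to store a number as the *ratio* of two large signals. Each layer multiplies both signals by nearly the same factor, so the ratio survives although neither signal does. A feedback circuit keeps the signals large enough that the noise barely affects their ratio. The stored number can then perform a slow random walk.

### 1.1 Related works

**Memory of RNNs.** Maass and Sontag (1999) showed that bounded analog networks with Gaussian noise forget their distant past. Zhao et al. (2020) introduced the recurrent network process and derived short memory from a linear growth bound with slope below one. Miller and Hardt (2019) and Song (2026) give related limits for contracting models. Architectures designed for long memory use a fractional filter (Zhao et al., 2020) or approximate a fractional kernel over a bounded range of time scales (Kobyzev et al., 2026). Our networks have a finite state and keep their Hurst exponent at all large time scales.

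**Power nonlinearities.** The closest work is Qiu et al. (2021), from which we take the model and the question. Transience of polynomial autoregressions was studied by Cline and Pu (2001). Obtaining monomials from finite differences of an activation is a standard device in approximation theory (Pinkus, 1999), and we use it to build our gates.

**Long memory in Markov chains.** Random walks with drift of order $-1/x$ go back to Lamperti (1960). Their power-law behavior is well understood (Menshikov and Popov, 1995; Aspandiiarov et al., 1996). Chen et al. (2010) obtain long memory from scalar diffusions, and Meitz and Saikkonen (2019) obtain polynomial ergodicity for autoregressions with a unit root. Lemma 2 below belongs to this line of work. In those models the neutral feedback is built in. Our contribution is to create it from a power activation, in the presence of noise, while keeping the network stable from every initial state.

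*All proofs are given in the supplementary material at the end of the paper.*

## 2 Preliminaries

This section fixes the notation, defines stability and memory, and recalls the model.

**Notation.** We write $|\cdot|$ for the absolute value and the Euclidean norm. The signed power $\phi_p(x)=\operatorname{sgn}(x)|x|^p$ acts on vectors entrywise. The letters $C$ and $c$ denote positive constants that may change from line to line but do not depend on the state or on time. We write $X\asymp Y$ if $cY\le X\le CY$.

### 2.1 Recurrent network process (RNP)

An RNP is a Markov chain
$$\mathbf s_t=F(\mathbf s_{t-1})+\mathbf e_t\in\mathbb R^d. \tag{1}$$

**Assumption 1.** The vectors $\mathbf e_t$ are i.i.d. with law $N(0,\sigma^2\mathbf I_d)$, where $\sigma>0$.

Zhao et al. (2020) also allow noiseless coordinates. We exclude them, so no information can be hidden from the noise.

**Definition 1 (stability and memory).** The process (1) is *stable* if it has a stationary law with finite second moments. A stable process has *long memory* if its stationary autocovariance is not absolutely summable. A coordinate $y_t$ has *Hurst exponent* $H$ if, in stationarity,
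$$\operatorname{Var}(y_1+\dots+y_t)\asymp t^{2H}\qquad(t\to\infty).$$

An exponent $H>1/2$ implies long memory. Under Assumption 1 the transition density is positive. A stationary law is therefore unique, and the chain converges to it in total variation from every initial state (Meyn and Tweedie, 2009, Chs. 10 and 13).

### 2.2 TP recurrent model of real degree

The model of degree $p>0$ and rank $R$ (Qiu et al., 2021, Sec. 4.1) is
$$\mathbf s_t=\sum_{r=1}^R\phi_p(\mathbf W_r\mathbf s_{t-1}+\mathbf b_r)+\mathbf e_t. \tag{2}$$
The inner biases come from padding the input with a constant, and an outer bias is a branch with $\mathbf W_r=0$.

**Examples.** For $p=1$ the model is a vector autoregression, and for odd $p$ it is polynomial. For $R=1$ it is a plain RNN with activation $\phi_p$. This is the rank that Qiu et al. use in their main single-cell comparison.

## 3 Memory of the TP model of real degree

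We first determine which degrees permit long memory, and then examine what stability requires of the weights.

### 3.1 Perspective from RNPs

Degrees up to one are covered by the argument of Zhao et al. (2020), which we record for comparison.

**Proposition 1.** *Under Assumption 1, if $0<p\le1$, every stable model (2) has exponentially decaying autocovariance.*

Our main result shows that this fails as soon as $p$ exceeds one.

**Theorem 1 (Degrees above one attain every Hurst exponent).** *Let $p>1$ be a real number that is not an odd integer. There is a width $d=d(p)$ with the following property. For every $H\in(1/2,1)$ and $\sigma>0$, there are $\mathbf W\in\mathbb R^{d\times d}$ and $\mathbf b\in\mathbb R^d$ such that, under Assumption 1,*
$$\mathbf s_t=\phi_p(\mathbf W\mathbf s_{t-1}+\mathbf b)+\mathbf e_t \tag{3}$$
*is stable and its first coordinate has Hurst exponent $H$.*

Thus, for $p\notin\{3,5,7,\dots\}$, a stable model with long memory exists if and only if $p>1$. Neither a large degree nor a large rank is needed.

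### 3.2 Perspective from stability analysis

Qiu et al. define stability by uniform contraction. A uniformly contracting $F$ in (1) has short memory, by the proof of Prop. 1, which is why we use Def. 1. Even this weaker form of stability constrains the weights.

**Proposition 2 (Stability forces singular weights).** *Under Assumption 1, if $p>1$ and $\mathbf W$ is invertible, then (3) has no stationary law.*

In particular, making the weights small does not make the model stable. Any rank-one construction for Thm. 1 must rely on exact cancellation.

### 3.3 Discussion

The conjecture of Qiu et al. is therefore correct for every fractional degree above one. Their suggestion that degrees below one might also serve fails under Assumption 1. The next section describes the networks behind Thm. 1.

## 4 Construction of the networks

Rescaling the state changes only $\mathbf W$ and $\mathbf b$, so we take $\sigma=1$.

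### 4.1 Circuits and a criterion for long memory

A *circuit* has $L$ layers of real *signals*, arranged in a cycle, with layer $0$ identified with layer $L$. At each step, every signal of layer $l$ becomes a finite linear combination of terms $\phi_p(\text{affine function of layer }l-1)$, plus its own $N(0,1)$ noise.

**Lemma 1 (Rank one suffices).** *Every circuit is realized by a model (3) whose units determine the signals linearly. A signal consisting of one term with coefficient one is itself a unit. Apart from its own noise, each unit is bounded by $C(1+|\text{preceding layer}|)^p$.*

The *core* consists of the signals of layer $L$ that are read by layer $1$, other than pure noise. Following the core through successive cycles gives a Markov chain $x_0,x_1,\dots$. The next lemma turns a Lamperti-type walk inside this chain into a Hurst exponent. Primes denote values after one step of the chain, and $P$ is its transition operator.

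**Lemma 2 (From a slow walk to long memory).** *Let $x_i$ be a Markov chain on a Euclidean space whose transition density is bounded below on compact sets. Let $A\ge2$, $\gamma\in(0,1)$ and $\beta_*=2A+2+2\gamma$. Let $U\ge1$ be locally bounded and tend to infinity at infinity, and let $|f|\le CU^A$. Assume:*

*(i) $PU^{\beta_*}$ is locally bounded. For each $\beta\in(2,\beta_*)$, outside a compact set,*
$$PU^\beta\le U^\beta-c_\beta U^{\beta-2},\qquad PU^{\beta_*}\le U^{\beta_*}+CU^{\beta_*-3},$$
*where $c_\beta>0$.*

*(ii) There are a set $\mathcal T$ and a function $\rho$ such that $\mathcal T\cap\{M\le\rho\le2M\}$ has positive measure for all large $M$. For $x\in\mathcal T$ with $\rho$ large, $f(x)\ge c\rho^A$, and there is an event $\mathcal G$ on which $x'\in\mathcal T$ and $|\rho'-\rho|\le\rho^{1/2}$. Moreover, for a fixed $c_*>0$ and each $\beta>0$,*
$$\mathbb E[\rho'^\beta;\mathcal G]=\rho^\beta+c_*\beta(\beta-\beta_*)\rho^{\beta-2}+O(\rho^{\beta-3}). \tag{4}$$

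*Then the chain has a stationary law $\pi$ with $\pi(U^{2A})<\infty$, and $\operatorname{Var}_\pi\sum_{i<t}f(x_i)\asymp t^{2-\gamma}$.*

### 4.2 Model description for non-integer degrees

Put
$$q=p-\lfloor p\rfloor,\qquad \nu=1+q,\qquad \psi(x)=\phi_p(x)/x^{\lfloor p\rfloor-1},\quad\psi(0)=0.$$
Then $|\psi(x)|=|x|^\nu$, and $\psi(x)>0$ for $x>0$. A *gate* is a finite linear combination of functions $\psi(\text{linear form})$. One of its arguments may be the constant $1$.

**Lemma 3 (Available gates).** *A signal can compute any gate, up to a bounded error and its own noise. For integers $i\ge0$, $N\ge5$ and $j\ge2$, there are gates $G_i$ and $S$ such that*
$$|G_i(x,y,z)|\le C|z|(|x|+|y|+|z|)^q, \tag{5}$$
$$G_i(x,y,z)=\psi(x)\left[\Big(\frac yx\Big)^i\frac zx+O(\delta^N)\right]\quad\text{as }\delta=\frac{|y|+|z|}{|x|}\to0, \tag{6}$$
$$|S(v,u)|\le C\min\left(|u|^j|v|^{\nu-j},\ |v|^j|u|^{\nu-j},\ |u|^\nu\right), \tag{7}$$
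$$S(v,u)=\psi(v)(u/v)^j(1+o(1))\quad\text{as }u/v\to0. \tag{8}$$
*The gate $G_0$ does not depend on $y$, and we write it as $G_0(x,z)$.*

Choose an integer $T$ with $k:=\nu^T>20/(q(1-q))$. Let $j=\lfloor\nu^2k\rfloor$, and let $m$ be the largest integer with $\Gamma:=q^m(\nu^2k-\nu)>1$. Then $m\ge1$ and $\Gamma\le1/q$. Set
$$\chi=q^{m+1}\nu k,\qquad h=q^m(\nu^2k-j),\qquad K=k\,\frac{\Gamma-h}{1-h},\qquad \kappa=\frac2k,\qquad N=\lceil2K\nu^2k\rceil.$$
Since $q\Gamma\le1$ and $qk>1$, we have $\chi\le k/(\nu k-1)<1$. Direct substitution also gives
$$0\le h<q,\quad k<K\le\frac{k}{q(1-q)},\quad 5\kappa^2<\frac1K,\quad j\ge\nu k,\quad q^mk(j-\nu)=K(1-h). \tag{9}$$

The core is a pair $(a,w)$, and the circuit has $L=T+m+2$ layers. Start a cycle with $a_0=a$, $w_0=v_0=w$ and $u_0=1$. Omitting the noise and the bounded errors, the layers are as follows.

| Layer | Signals |
|---|---|
| $l+1$, for $0\le l<T$ | $a_{l+1}=\psi(a_l)$, $\ w_{l+1}=G_0(a_l,w_l)$, $\ u_{l+1}=G_0(a_l,u_l)$, $\ v_{l+1}=\psi(v_l)$ |
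| $T+1$ | $a_{T+1}=\psi(a_T)$, $\ w_{T+1}=G_0(a_T,w_T)$, $\ z=S(v_T,u_T)$ |
| $T+2$ | $a_{T+2}=G_0(a_{T+1},z)$, $\ w_{T+2}=G_1(a_{T+1},w_{T+1},z)$, $\ g=\psi(a_{T+1})$ |
| $l+1$, for $T+2\le l<L$ | $a_{l+1}=G_0(a_l,1)$, $\ w_{l+1}=G_1(a_l,w_l,1)$ |

Layer $L-1$ also contains a pure noise signal $\xi$. To $w_L$ we add
$$G_2(a_{L-1},w_{L-1},\xi)+\mu\,G_3(a_{L-1},w_{L-1},1),$$
where $\mu$ is the parameter that will set $H$. The new core is $(a',w')=(a_L,w_L)$. The output is $y=\phi_p(g)$, placed in layer $T+3$.

**Remark.** When $\theta=w/a$ is small and the signals are large, every layer nearly preserves $\theta$, except the last. That layer produces $\theta+\theta^2\xi+\mu\theta^3$, so $\rho=1/|\theta|$ performs a walk with drift of order $-1/\rho$. The signal $z$ steers $|a|$ toward $\rho^K$. It switches off when $\rho$ is far from $|a|^{1/K}$, and both signals then shrink.

### 4.3 Model description for even degrees

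For even $p$ we have $\phi_p(x)=\operatorname{sgn}(x)x^p$. Translates of $x^p$ span all polynomials of degree at most $p$. Hence there are combinations $g_1,g_2$ of translates of $\phi_p$ that equal $|x|$ and $x|x|$ outside a compact set. The $(p+1)$-st difference of $\phi_p$ is a nonzero multiple of a B-spline. Let $B$ be this spline, normalized so that $\int B=\sqrt{2\pi}$.

The core is one signal $x$, accompanied by a pure noise signal $\xi$ that we count with the cycle that reads it. The two layers compute
$$x_{(1)}=g_1(x),\qquad x_{(2)}=\tfrac14\big(g_2(x+\xi)-g_2(x-\xi)\big),\qquad y=\phi_p(x),$$
and then $x'=g_1(x_{(1)})-\mu B(x_{(2)})$. The restoring drift arises because $x_{(2)}$ falls in the support of $B$ with probability of order $1/|x|$.

## 5 Discussion and concluding remarks

A signed power of any degree $p>1$, other than an odd integer, lets a finite and fully noisy RNN be stable and have any prescribed Hurst exponent in $(1/2,1)$. The degree decides whether long memory is possible, while a single parameter sets its strength.

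The result has limits. It concerns existence and says nothing about training, and we report no experiments. We have not optimized the width, which in our construction diverges as $p$ approaches an integer through non-integer values. The output interleaves $L$ independent sequences, so its autocovariance is supported on multiples of $L$. For odd $p\ge3$ the activation is a polynomial, both constructions break down, and we make no claim.

---

# Supplementary material

We use four results from Meyn and Tweedie (2009). They apply to chains whose transition density is bounded below on compact sets, since such chains are irreducible and aperiodic and their compact sets are small. Below, $\mathcal K$ is compact and $V\ge0$ is finite.

- **(M1)** If $PV\le V-F+C\mathbf 1_{\mathcal K}$ with $F\ge1$, there is a stationary law $\pi$ with $\pi(F)<\infty$. If also $\pi(V)<\infty$, then $\sum_t|P^tf(x)-\pi(f)|\le C(V(x)+1)$, uniformly over $|f|\le F$ (Thm. 14.0.1).
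- **(M2)** If $\pi$ is stationary and $PV\le V-F+F_0$ with $F,F_0\ge0$, then $\pi(F)\le\pi(F_0)$ (Thm. 14.3.7).
- **(M3)** If $\pi(\mathcal C)>0$ and $\tau$ is the return time to $\mathcal C$, then $\pi(\mathcal B)=\int_{\mathcal C}\pi(dx)\,\mathbb E_x\sum_{i=1}^\tau\mathbf 1_{\mathcal B}(x_i)$ (Thm. 10.0.1).
- **(M4)** If $V\ge1$ and $PV\le\lambda V+C\mathbf 1_{\mathcal K}$ with $\lambda<1$, then functions whose squares are at most $V$ have exponentially decaying stationary covariances (Thms. 16.0.1 and 16.1.5).

## A Proofs of Propositions 1 and 2

**Proposition 1.** If $p<1$, then $|F(\mathbf s)|\le|\mathbf s|/2+C$, and (M4) applies with $V=1+|\mathbf s|^2$.

If $p=1$, the model is affine. Let $\ell$ be a unit left eigenvector of its matrix, with eigenvalue $\lambda$. Stationarity gives $\operatorname{Var}(\ell\mathbf s)=|\lambda|^2\operatorname{Var}(\ell\mathbf s)+\sigma^2$, so $|\lambda|<1$. The autocovariance therefore decays exponentially. ∎

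**Proposition 2.** Since $\mathbf W$ is invertible and $p>1$, there is $M>0$ such that $|\phi_p(\mathbf W\mathbf s+\mathbf b)|\ge3|\mathbf s|$ whenever $|\mathbf s|\ge M$. With positive probability, $|\mathbf e_t|\le2^{t-1}M$ for all $t\ge1$. On that event, $|\mathbf s_0|\ge M$ implies $|\mathbf s_t|\ge2^tM$ for all $t$. A stationary law would have a positive density, so the stationary chain would tend to infinity with positive probability. This is impossible. ∎

## B Proofs of Lemmas 1 and 3

**Lemma 1.** Suppose a signal is $\sum_{r=1}^Rc_r\phi_p(\ell_r)$ plus noise. Introduce $R$ units
$$s_r=\phi_p\big(\phi_{1/p}(\sqrt R\,c_r)\,\ell_r\big)+e_r,$$
and represent the signal as $R^{-1/2}\sum_rs_r$. Since $\phi_p$ is multiplicative, this has the required deterministic part and $N(0,1)$ noise. Each $\ell_r$ is affine in the signals, and hence in the units. The other claims follow from the formula for $s_r$. ∎

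**Lemma 3.** For fixed $t$ and large $|x|$,
$$\phi_p(x+t)=\phi_p(x)\sum_{l=0}^{\lfloor p\rfloor}\binom pl(t/x)^l+O(|x|^{q-1}).$$
Solving a Vandermonde system gives a combination of translates that retains only the term $l=\lfloor p\rfloor-1$, with coefficient one. This combination differs from $\psi$ by a bounded function, which proves the first claim.

For a linear form $\ell=\ell(y,z)$ with $|t\ell|<|x|$, we have $\psi(x+t\ell)=\psi(x)(1+t\ell/x)^\nu$. No coefficient $\binom\nu l$ vanishes. Combining finitely many values of $t$ therefore isolates any one term $\psi(x)(\ell/x)^l$ modulo terms of order $N$. Powers of linear forms span the homogeneous polynomials, so some gate satisfies (6). For $i=0$ we use only $\ell=z$. Subtracting the gate's value at $z=0$ preserves (6). It also gives (5), because $|\psi'(x)|=\nu|x|^q$.

Finally, take $S(v,u)=\sum_rc_r\psi(v+t_ru)$ with $2j+1$ distinct nodes $t_r>0$, and require
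$$\sum_rc_rt_r^l=\sum_rc_rt_r^{\nu-l}=0\quad(0\le l<j),\qquad \sum_rc_rt_r^j=\binom\nu j^{-1}.$$
The $2j+1$ exponents are distinct, so this generalized Vandermonde system is solvable. Expanding in $u/v$ gives (8). Expanding in $v/u$ as well, and using homogeneity, gives
$$|S|\le C\max(|u|,|v|)^{\nu-j}\min(|u|,|v|)^j.$$
This implies (7). ∎

## C Proof of Lemma 2

**Upper bound.** By (i) and (M1), $\pi$ exists and $\pi(U^\beta)<\infty$ for all $\beta<2A+2\gamma$.

Put $V=U^{\beta_*}+U^{\beta_*-1/2}$. By (i), $PV\le V$ outside a compact set. For large $M$, let
$$V_M=\min\big(V,\ M^{2\gamma}U^{2A+2}\big).$$
Outside a fixed compact set, both entries have nonpositive drift, so $PV_M\le V_M$ there. On that compact set, $PV_M\le PV\le C$. On $\{U\ge M\}$ the second entry is the minimum, so
$$PV_M\le V_M-cM^{2\gamma}U^{2A}.$$
Now (M2) and a dyadic summation give
$$\pi(U^{2A};U\ge M)\le CM^{-2\gamma},\qquad \pi(U^{2A+2};U<M)\le CM^{2-2\gamma}. \tag{10}$$

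Let $f_M=f\mathbf 1_{\{U<M\}}$. Apply (M1) with $F=U^A$ and a multiple of $U^{A+2}$, which is integrable because $A\ge2$. With (10), this yields
$$\sum_{t\ge0}|\operatorname{Cov}(f_M(x_0),f_M(x_t))|\le C\pi(|f_M|U^{A+2})\le CM^{2-2\gamma}.$$
Bounding the contribution of $f-f_M$ by its second moment, we obtain
$$\operatorname{Var}\sum_{i<t}f(x_i)\le CtM^{2-2\gamma}+Ct^2M^{-2\gamma}.$$
The choice $M=\sqrt t$ gives the upper bound.

**Lower bound.** Start in $\mathcal T$. Let $\rho_i=\rho(x_i)$ until the first failure of $\mathcal G$, and let $\rho_i=0$ from then on. We need two estimates.

*Reaching a high level.* By (4), the function $\Phi(\rho)=\rho^{\beta_*}-\rho^{\beta_*-1/2}$ has drift at least $c>0$ when $\rho\ge M_0$, for a large fixed $M_0$. Start with $\rho_0\in[2M_0,4M_0]$ and stop on leaving $[M_0,M)$. The stopped values are at most $2M$, so the stopping time is finite. Optional stopping shows that the walk exits above $M$ with probability at least
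$$\frac{\Phi(2M_0)-\Phi(M_0)}{\Phi(2M)}\ge cM^{-\beta_*}.$$

*Staying there.* Use (4) with $\beta=1$ and $\beta=2$. While $\rho_i\in[\rho_0/2,2\rho_0]$, the drift of $(\rho_i-\rho_0)^2$ is at most $C$. By Chebyshev's inequality, the walk stays in this interval for $c\rho_0^2$ steps with probability at least $1/2$.

Apply (M3) with $\mathcal C$ the complement of $\mathcal T\cap\{\rho\ge M_0\}$. From $\mathcal C$, the chain enters $\mathcal T\cap\{2M_0\le\rho\le4M_0\}$ in one step with positive probability. The two estimates then give
$$\pi(\mathcal B_M)\ge cM^{2-\beta_*},\qquad \mathcal B_M=\mathcal T\cap\{M/2\le\rho\le4M\}.$$

Take $M=C\sqrt t$ with $C$ large. From any point of $\mathcal B_M$, the second estimate gives $\sum_{i<t}f(x_i)\ge ctM^A$ with probability at least $1/2$. The stationary mean of the sum is $O(t)$. Its variance is therefore at least $ct^2M^{2A+2-\beta_*}\asymp t^{2-\gamma}$. ∎

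## D Verification for non-integer degrees

Put $D=p\nu^2k$ and $A=KD$. Given $\gamma\in(0,1)$, let $\beta_*=2A+2+2\gamma$ and $\mu=(\beta_*+1)/2$. We check the hypotheses of Lemma 2 with $f(a,w)=\mathbb E[y\mid a,w]$. The last layer adds independent Gaussian noise to the core, so the transition density is bounded below on compact sets.

Write
$$n=\max(|a|,|w|),\qquad \rho=n/|w|,\qquad \theta=w/a,$$
and define $n_l$ and $\theta_l$ likewise for layer $l$. Let $E$ be one plus the largest absolute value of a signal noise in the cycle. Every signal other than $y$ equals its gate plus $O(E)$.

Let $\mathcal G=\{E\le n^\varepsilon\}$, where $\varepsilon>0$ is sufficiently small in terms of $p$. In particular, $\varepsilon<\min(q,\,1-\chi,\,1/(8K))$. Every signal is polynomially bounded in $(n,E)$. The complement of $\mathcal G$ therefore contributes less than any negative power of $n$ to every expectation below. Constants in the notation $O(\varepsilon)$ depend only on $p$.

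Define the *wedge*
$$\mathcal W=\{n>1,\ n^{1/(2K)}\le\rho\le n^\kappa\}.$$
For a small $\lambda\in(0,1)$, chosen in Step 3, set
$$U=\max(\rho,\lambda n^{1/K})\ \text{ on }\mathcal W,\qquad U=\max(1,n)^\kappa\ \text{ off }\mathcal W.$$
Then
$$\lambda n^{1/K}\le U\le\max(1,n)^\kappa, \tag{11}$$
$$U\le\max(\rho,\lambda n^{1/K})\quad\text{if }n>1\text{ and }\rho\ge n^{1/(2K)}. \tag{12}$$
Steps 1–3 take place on $\mathcal G$, with $n$ large.

**Step 1: the control signal.** Induction using (5) gives $n_l\le Cn^{\nu^l}$ for $l\le T+1$, and $|u_l|\le Cn^{\nu^l-1}$ for $l\le T$. If $\rho>1$, then $n=|a|$, and (6) also gives
$$|a_l|\asymp n^{\nu^l}\quad(l\le T+1),\qquad |u_T|\asymp n^{k-1}.$$
Moreover, $|v_T|\le C(|w|+E)^k$ always, and $|v_T|\asymp|w|^k$ when $|w|\ge n^{1/2}$.

The third bound in (7) gives $|z|\le Cn^{\nu(k-1)}$. The first gives
$$|z|\le Cn^{\nu k-j}\rho^{k(j-\nu)}+CE\qquad\text{if }\rho\le n^\kappa. \tag{13}$$
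If $\rho>n^\kappa$, then $|v_T|\le Cn^{k-2}$. The second bound in (7), with $j\ge\nu k$, gives
$$|z|\le Cn^{\nu(k-1)-j}+CE\le CE\qquad\text{if }\rho>n^\kappa. \tag{14}$$
Applying (5) to the remaining layers, we get
$$n_{T+2}\le C(|z|+E)n^{q\nu k},\qquad n'\le n^{O(\varepsilon)}(1+n_{T+2})^{q^m}. \tag{15}$$
By (9),
$$n^\chi\left(n^{\nu k-j}\rho^{k(j-\nu)}\right)^{q^m}=n^h\rho^{K(1-h)}. \tag{16}$$

**Step 2: outside the wedge.** If $\rho>n^\kappa$, then (14) and (15) give $n'\le n^{\chi+O(\varepsilon)}$. If $\rho<n^{1/(2K)}$, then (13), (15) and (16) give
$$n'\le n^{\max(\chi,(1+h)/2)+O(\varepsilon)}.$$
Both exponents are below one. Since $U=n^\kappa$ here, (11) gives $U'\le U/2$.

**Step 3: inside the wedge.** Here $n=|a|$ and $|\theta|=1/\rho\le n^{-1/(2K)}$. Consider a gate $G_i$ whose first argument has $|\psi(x)|\le Cn^{\nu^2k}$ and whose other arguments satisfy $\delta=O(n^{-1/(2K)})$. By the choice of $N$, its remainder in (6) is $O(1)$.

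By induction, this applies to layers $1,\dots,T+1$. Each of them changes $\theta_l$ by $O(E/|a_{l+1}|)$. It also applies to layer $T+2$, since $|z/a_{T+1}|\le Cn^{-\nu}$. With $Z=\psi(a_{T+1})z/a_{T+1}$, we obtain
$$a_{T+2}=Z+O(E),\qquad w_{T+2}=Z\theta_{T+1}+O(E),\qquad |Z|\asymp n^{q\nu k}|z|.$$

*Case 1: $|Z|^{q^m}\le n^{5\kappa}$.* Then (15) gives $n'\le n^{5\kappa+O(\varepsilon)}$. Since $5\kappa^2<1/K$, (11) gives $U'\le U/2$.

*Case 2: $|Z|^{q^m}>n^{5\kappa}$.* Induction through the last $m$ layers gives
$$|a_{T+2+i}|\asymp|Z|^{q^i}\ge n^{5\kappa}\qquad(0\le i\le m),$$
and all their remainders are again $O(1)$. The error in the ratio at each layer of the cycle is thus $O(n^{\varepsilon-5\kappa})=O(\rho^{-4})$. Also $|\xi|\le n^\varepsilon\le\rho^{1/4}$. It follows that
$$\theta'=\theta+\theta^2\xi+\mu\theta^3+O(\rho^{-4}). \tag{17}$$
In particular, $|\rho'-\rho|\le\rho^{1/2}$. The new amplitude is $n'=|a'|\asymp n^\chi|z|^{q^m}$. By (13) and (16),
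$$n'\le Cn^h\rho^{K(1-h)}+n^{\chi+O(\varepsilon)}. \tag{18}$$

Since $n\le\rho^{2K}$, (18) gives $n'=o(\rho^{2K})$. Hence (12) applies to the new state. Next, $\rho\le U$ and $n^{1/K}\le U/\lambda$, so (18) gives
$$\lambda n'^{1/K}\le C\lambda^{1-h}U+o(U),$$
where $C$ does not depend on $\lambda$. Fix $\lambda$ so that this is at most $U/2$ for large $n$. Then $U'\le\max(U/2,\rho')$.

**Step 4: condition (i).** By (17), in Case 2 the value $\rho'$ lies between
$$\rho_\pm=\rho\left(1+\theta\xi+\mu\theta^2\mp C\rho^{-3}\right)^{-1}.$$
These quantities depend on the noise only through $\xi$. A Taylor expansion gives, for every $\beta>0$,
$$\mathbb E[\rho_\pm^\beta;\mathcal G]=\rho^\beta+\tfrac12\beta(\beta+1-2\mu)\rho^{\beta-2}+O(\rho^{\beta-3}), \tag{19}$$
and $2\mu-1=\beta_*$.

In both cases of Step 3, $U'\le\max(U/2,\rho_+)$ on $\mathcal G$. If $\rho\le3U/4$, this is at most $0.9\,U$. If $3U/4<\rho\le U$, it equals $\rho_+$, and (19) applies. Together with Step 2, this proves (i).

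**Step 5: condition (ii).** For a small $\lambda_1>0$, let
$$\mathcal T=\{a>w>0,\ \lambda_1\le a/\rho^K\le1/\lambda_1\}.$$
Each set $\mathcal T\cap\{M\le\rho\le2M\}$ with $M$ large has positive area. For large $\rho$, the points of $\mathcal T$ lie in the wedge. On $\mathcal G$ we have $u_T,v_T>0$ and
$$v_T/u_T\asymp n\rho^{-k}\asymp\rho^{K-k}\to\infty.$$
Thus (8) applies. By (16), its main term has order $n^{(1-\chi)/q^m}$, which dominates $E$. Hence $z>0$, Case 2 holds, and $a',w'>0$. Moreover,
$$a'/\rho'^K\asymp(a/\rho^K)^h,$$
with constants independent of $\lambda_1$ once $\rho$ is large. Since $h<1$, a small $\lambda_1$ ensures that $(a',w')\in\mathcal T$. Now (19) gives (4) with $c_*=1/2$.

**Step 6: the output and the units.** All signals in layers $0,\dots,L-1$ that are read by a later layer are bounded by $C(1+n+E)^{\nu^2k}$. By Lemma 1 and (11), every unit, apart from its own noise, is bounded by
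$$C(1+n+E)^D\le CU^AE^D.$$
In particular, $|f|\le CU^A$. On $\mathcal T$ and $\mathcal G$, the output is positive and $y\asymp n^D\asymp\rho^A$. Hence $f\ge c\rho^A$ on $\mathcal T$ for large $\rho$. All hypotheses of Lemma 2 hold. ∎

## E Verification for even degrees

Take $A=p$, $\mu=\beta_*-1$ and $f=\phi_p$. Let $U=\max(1,|x|)$, $\mathcal T=\{x>0\}$ and $\rho=|x|$. Define $E$ as in Section D, and let $\mathcal G=\{E\le|x|^{1/4}\}$. For large $|x|$, on $\mathcal G$,
$$x'=|x|+\Delta,\qquad \Delta=e_1+e_3-\mu B(|x|\xi+e_2),$$
where $e_1,e_2,e_3,\xi$ are independent standard normal variables.

The argument of $B$ has law $N(0,x^2+1)$, and $B$ is bounded with compact support. Therefore
$$\mathbb E\Delta=-\mu/|x|+O(x^{-2}),\qquad \mathbb E\Delta^2=2+O(1/|x|),\qquad \mathbb E|\Delta|^3=O(1).$$
The complement of $\mathcal G$ is negligible as before. A Taylor expansion gives
$$\mathbb E[x'^\beta;\mathcal G]=\rho^\beta+\beta(\beta-\beta_*)\rho^{\beta-2}+O(\rho^{\beta-3}).$$
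This holds for both signs of $x$, and it proves (i) and (ii). The density condition holds because of $e_3$.

Since $|g_2'(x)|\le C(1+|x|)$, every signal that is read is at most $CUE^2$. By Lemma 1, every unit, apart from its own noise, is at most $CU^AE^{2p}$. ∎

## F Proof of Theorem 1

Put $\gamma=2-2H$. Take the circuit of Sec. 4.2 or Sec. 4.3, with $\mu$ chosen as in Section D or Section E, and realize it by Lemma 1. Its width depends only on $p$, and its output $y$ is a unit, which we list first.

The network carries $L$ waves around the cycle, one for each residue of time modulo $L$. These waves use disjoint sets of noise variables. By Lemma 2, the core chain has a stationary law with $\pi(U^{2A})<\infty$. Take the $L$ waves to be independent and stationary. A unit time shift permutes them, so the resulting solution of (3) is stationary.

Every unit is bounded by $CU^AE^C$ plus its own noise, where $E$ is independent of the core at the start of the cycle and has all moments. All units therefore have finite variance, and the model is stable.

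Along one wave, the output of cycle $i$ is $f(x_i)+\zeta_i$. The $\zeta_i$ are stationary, square-integrable martingale differences, so their sum over $t$ cycles has variance $O(t)$. Since $2-\gamma>1$, Lemma 2 shows that the output sum along one wave has variance of order $t^{2-\gamma}$. Adding the $L$ independent waves gives
$$\operatorname{Var}(y_1+\dots+y_t)\asymp t^{2-\gamma}=t^{2H}.$$

Finally, multiplying the state by $\sigma$ gives a model (3) with noise level $\sigma$ and weights $(\sigma^{1/p-1}\mathbf W,\ \sigma^{1/p}\mathbf b)$. ∎
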